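\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,xspace,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Cov}{\textbf{Coverage}\xspace}
\newcommand{\Reach}{\textbf{Reachability}\xspace}
\newcommand{\bCov}{\textbf{bCoverage}\xspace}
\newcommand{\bReach}{\textbf{bReachability}\xspace}
\newcommand{\st}{\mathit{state}}

\title{A Single Reduction for the\\ Connected Cooperative Coverage Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A team of agents moves in a directed graph and must keep a multi-hop link with a base. Charrier, Schwarzentruber and Soulier showed that deciding whether the team can cover the graph, or reach given positions, is PSPACE-complete, and is NP-complete when a bound on the length of the plan is given in unary. They also showed that this remains true when adjacent nodes can always communicate. We give a shorter proof of all these results. Every lower bound comes from the same graph, in which the agents run finite automata on a common word. No gadget is needed for coverage or for the restricted class of graphs.
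\end{abstract}

\section{Introduction}

Consider a fleet of unmanned aerial vehicles (UAVs) that inspects an area and streams its observations to a base. A distant UAV can only be heard if others act as relays, so the routes cannot be planned separately. Charrier, Schwarzentruber and Soulier \cite{CSS18} formalized this task as the \emph{dynamic connected cooperative coverage problem}. Their main result is that this problem and its reachability variant are PSPACE-complete, and that both become NP-complete under a unary bound on the length of the plan. The result holds even on \emph{neighbor-communicable} graphs, where the two ends of any move can communicate.

Their proof is a chain of reductions. Corridor tiling is first reduced to reachability. Reachability is then reduced to coverage, by a gadget that unlocks a node communicating with the whole graph. On neighbor-communicable graphs this gadget creates unwanted links. It is therefore replaced by a second one, which for $k$ UAVs has $2k+2$ extra rows of nodes and two long access paths, and is analyzed by a timing argument. The bounded problems start from another tiling problem and another graph. The later treatment in \cite{CQSS19} keeps both gadgets.

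In this paper, we replace the chain by one reduction from the intersection problem for deterministic finite automata. It rests on two observations.
\begin{itemize}
\item A complete automaton never blocks. So if the nodes are transitions of automata, the UAVs can visit all of them just by reading suitable words. Only the nodes that certify acceptance are hard to visit, and coverage becomes the same question as reachability.
\item While one of $k$ UAVs is $k$ hops away from the base, all the others are needed as relays, one at each distance. So we need not prevent the UAVs from misbehaving. It is enough to look at a time interval during which one of them stays that far away.
\end{itemize}
In place of the two tiling theorems, we use two standard hardness results on automata. No earlier result on connected agents is used.

Section~\ref{sec:def} fixes the model and Section~\ref{sec:upper} gives the upper bounds. Section~\ref{sec:aut} recalls the problems on automata. Section~\ref{sec:lower} contains the reduction and the main theorems. Section~\ref{sec:related} discusses earlier work.

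\section{Definitions}\label{sec:def}

The model is that of \cite{CSS18}.

\subsection{Topological graph}

\begin{definition}[Topological graph]
A \emph{topological graph} $G=(V,\to,\sim)$ consists of a finite set $V$ of nodes with a distinguished \emph{base} $B$, a \emph{move} relation $\to$ on $V$ with $B\to B$, and a symmetric \emph{communication} relation $\sim$ on $V$. It is \emph{neighbor-communicable} if $u\sim v$ whenever $u\to v$.
\end{definition}

Moves may be one-way, and a UAV can wait at $v$ only if $v\to v$.

\subsection{Executions}

\begin{definition}[Configuration]
A \emph{configuration} of $n$ UAVs is a tuple $c\in V^n$ such that $\{B,c_1,\dots,c_n\}$ induces a connected subgraph of $(V,\sim)$ and no node other than $B$ occurs twice in $c$.
\end{definition}

\begin{definition}[Execution]
An \emph{execution} of length $\ell$ is a sequence $c^0,\dots,c^\ell$ of configurations with $c^t_i\to c^{t+1}_i$ for every UAV $i$ and every $t<\ell$. It \emph{starts at the base} if $c^0=(B,\dots,B)$. It is \emph{covering} if, in addition, $c^\ell=c^0$ and every node occurs in some $c^t$.
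\end{definition}

In \cite{CSS18}, configurations are identified up to a permutation of the UAVs. This does not affect the problems below, since the UAVs can be renumbered step by step and all start from the same node.

\subsection{Decision problems}

\begin{definition}[Coverage problems]
\Cov asks, given $G$ and an integer $n$, whether $G$ has a covering execution with $n$ UAVs. In \bCov, the input also contains an integer $\ell$ in unary, and the execution must have length at most $\ell$.
\end{definition}

\begin{definition}[Reachability problems]
\Reach asks, given $G$ and a configuration $c$, whether some execution starts at the base and ends in $c$. \bReach adds a unary bound $\ell$ in the same way.
\end{definition}

\section{Complexity: upper bounds}\label{sec:upper}

We include the usual argument to keep the paper self-contained.

\begin{proposition}\label{prop:upper}
\Cov and \Reach belong to PSPACE, and their bounded versions belong to NP.
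\end{proposition}

\begin{proof}
Fewer than $|V|$ UAVs are away from the base at any time, and fewer than $|V|$ leave it in any step. As the UAVs at the base are interchangeable and may wait there, we can replace $n$ by $\min(n,2|V|)$ in the coverage problems. Thus configurations have polynomial size, even if $n$ is written in binary.

Guess the execution one step at a time, check each step, and store only the current configuration and the set of visited nodes. This takes polynomial space, and NPSPACE $=$ PSPACE \cite{Sav70}. With a unary bound on the number of steps, it takes polynomial time.
\end{proof}

\section{Automata intersection problems}\label{sec:aut}

An \emph{automaton} over a non-empty finite alphabet $\Sigma$ is a tuple $A=(Q,\delta,s,F)$, with a finite set $Q$ of states, a transition function $\delta:Q\times\Sigma\to Q$, an initial state $s$ and a set $F\subseteq Q$ of final states. We extend $\delta$ to words, and $A$ \emph{accepts} $w$ if $\delta(s,w)\in F$. We assume that \emph{$\delta$ is total and every state is reachable from $s$}. Adding a sink and deleting the unreachable states ensures this without changing the language.

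\begin{definition}[Intersection problem]
The \emph{intersection problem} asks, given automata $A_1,\dots,A_k$ over the same alphabet, with $k\geq1$, whether some word is accepted by all of them. We call such a word a \emph{common word}.
\end{definition}

\begin{theorem}[Kozen \cite{Koz77}]\label{thm:kozen}
The intersection problem is PSPACE-complete.
\end{theorem}

\begin{theorem}[{\cite[Theorem~1]{RS10}}]\label{thm:finite}
The intersection problem is NP-complete for automata that accept finite languages.
\end{theorem}

The hardness in Theorem~\ref{thm:finite} is a rephrasing of 3-SAT. For a formula with $m$ variables, take one automaton per clause, accepting the assignments in $\{0,1\}^m$ that satisfy this clause.

\section{Complexity: lower bounds}\label{sec:lower}

\subsection{The reduction}

Fix automata $A_j=(Q_j,\delta_j,s_j,F_j)$ over $\Sigma$, for $1\le j\le k$, with pairwise disjoint sets of states. Let $\#$ and $\$$ be two symbols outside $\Sigma$.

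\paragraph{Description of $G$.}
The set $V$ is the union of the \emph{columns}
\[
V_0=\{\#_0\}\qquad\text{and}\qquad V_j=\{\#_j,\$_j\}\cup(Q_j\times\Sigma)\quad(1\le j\le k),
\]
and the base is $B=\#_0$. The \emph{labels} of the nodes $\#_j$, $\$_j$ and $(q,a)$ are $\#$, $\$$ and $a$ respectively. In column $V_j$ with $j\ge1$, we put $\st(\#_j)=s_j$ and $\st(q,a)=\delta_j(q,a)$.

The moves are $B\to B$ and, for $1\le j\le k$:
\begin{center}
\begin{tabular}{lll}
(lane) & $\#_{j-1}\to\#_j$, \ $\#_j\to\#_{j-1}$; & \\
(reset) & $u\to\#_j$ & for $u\in V_j$;\\
(read) & $u\to(\st(u),a)$ & for $u\in V_j\setminus\{\$_j\}$ and $a\in\Sigma$;\\
(accept) & $u\to\$_j$ & for $u\in V_j\setminus\{\$_j\}$ with $\st(u)\in F_j$.
\end{tabular}
\end{center}

Two nodes communicate exactly in the following cases:
\begin{itemize}
\item they lie in the same column;
\item they lie in consecutive columns, and they have the same label or one of them is $B$.
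\end{itemize}

The graph $G$ is computable in polynomial time; see Figure~\ref{fig:G}. It is neighbor-communicable, because lane moves join nodes labeled $\#$ in consecutive columns and all other moves stay in a column. We use $k$ UAVs.

\begin{figure}[t]
\centering
\begin{tikzpicture}[xscale=2.7,com/.style={blue!60,dotted,very thick}]
\node[draw] (h0) at (0,0) {$B$};
\foreach \x in {1,2,3} {
  \fill[orange!15,rounded corners] (\x-0.28,-0.4) rectangle (\x+0.28,3.4);
  \node at (\x,3.7) {$V_{\x}$};
  \node (h\x) at (\x,0) {$\#_{\x}$};
  \node (a\x) at (\x,1) {$(s_{\x},a)$};
  \node (b\x) at (\x,2) {$(q_{\x},b)$};
  \node (e\x) at (\x,3) {$\$_{\x}$};
  \draw[->] (h\x) -- (a\x);
  \draw[->] (a\x) -- (b\x);
  \draw[->] (b\x) -- (e\x);
}
\foreach \x/\y in {0/1,1/2,2/3} {
  \draw[<->] (h\x) -- (h\y);
  \draw[com] (h\x) to[bend right=40] (h\y);
}
\foreach \x in {a,b,e} {
  \draw[com] (h0) -- (\x1.west);
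  \draw[com] (\x1) -- (\x2);
  \draw[com] (\x2) -- (\x3);
}
\end{tikzpicture}
\caption{The part of $G$ used by three automata to accept $ab$, where $q_j=\delta_j(s_j,a)$. Arrows are moves and dotted lines are communications. Resets and communications inside a column are not drawn.}
\label{fig:G}
\end{figure}

\paragraph{Intuition.}
Call \emph{row} a placement of the $k$ UAVs with one UAV in each of $V_1,\dots,V_k$, all on nodes with the same label. Every row is a configuration. In particular, so are the \emph{start row} $(\#_1,\dots,\#_k)$ and the \emph{goal row} $g=(\$_1,\dots,\$_k)$. Going from row to row by read moves amounts to feeding the same word to all the automata.

\subsection{Correctness}

\begin{fact}\label{fact:row}
A configuration of $k$ UAVs with a UAV in $V_k$ is a row.
\end{fact}

\begin{proof}
Take a communication path from $B$ to this UAV through occupied nodes. For each $j\in\{1,\dots,k\}$, it uses an edge between $V_{j-1}$ and $V_j$. So each of $V_1,\dots,V_k$ contains a UAV, and hence exactly one. For $j\ge2$, that edge therefore joins the UAVs in $V_{j-1}$ and $V_j$, and their labels agree.
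\end{proof}

\begin{proposition}\label{prop:sound}
If an execution with $k$ UAVs starts at the base and visits $\$_k$, then there is a common word.
\end{proposition}

\begin{proof}
Consider a UAV that is at $\$_k$ at time $t$. The column $V_k$ can only be entered at $\#_k$. So there is a last time $r<t$ at which this UAV is at $\#_k$, and it stays in $V_k$ from time $r$ to time $t$. By Fact~\ref{fact:row}, the configurations at times $r,\dots,t$ are rows. Write their labels as
\[
\#,\ a_1,\ \dots,\ a_m,\ \$\qquad(m\ge0).
\]
No $a_i$ is $\#$, by the choice of $r$. No $a_i$ is $\$$, since the only move from $\$_k$ leads to $\#_k$. Thus $w=a_1\cdots a_m$ is a word over $\Sigma$.

Lane and reset moves end on the label $\#$, so no UAV makes such a move between times $r$ and $t$. Hence, for each $j$, the UAV that is at $\#_j$ at time $r$ makes $m$ read moves, which bring it to a node with state $\delta_j(s_j,w)$, and then an accept move. So $\delta_j(s_j,w)\in F_j$ for all $j$.
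\end{proof}

\begin{proposition}\label{prop:complete}
If $w$ is a common word, then there is a covering execution with $k$ UAVs, of length at most $|V|^2+|w|$, that passes through $g$.
\end{proposition}

\begin{proof}
As the transition functions are total, the UAVs can read any word together from the start row, one row per letter. From any row, a simultaneous reset brings them back to the start row. The execution has four phases.
\begin{enumerate}
\item The UAVs leave the base in single file along the lane. After $i$ steps they occupy $\#_1,\dots,\#_i$ and the others wait at $B$, which is a configuration. After $k$ steps they form the start row.
\item For each $j$ and each node $(q,a)\in V_j$, choose a word $x$ with $\delta_j(s_j,x)=q$ and $|x|<|Q_j|$. The UAVs read $xa$ and reset. This visits $(q,a)$ and takes at most $|Q_j|+1\le|V|$ steps.
\item The UAVs read $w$, move to $g$ by accept moves, and reset. This takes $|w|+2$ steps.
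\item The UAVs return to the base by reversing phase~1.
\end{enumerate}
Every node is visited. There are $|V|-2k-1$ nodes of the form $(q,a)$, so the length is at most $2k+(|V|-2k-1)|V|+|w|+2\le|V|^2+|w|$.
\end{proof}

\subsection{PSPACE-completeness and NP-completeness}

\begin{theorem}\label{thm:pspace}
\Cov and \Reach are PSPACE-complete, both on arbitrary topological graphs and on neighbor-communicable ones.
\end{theorem}

\begin{proof}
If there is a common word, then $(G,k)$ and $(G,g)$ are positive instances of \Cov and \Reach respectively, by Proposition~\ref{prop:complete}. Conversely, a solution of either instance visits $\$_k$, and so yields a common word by Proposition~\ref{prop:sound}. As $G$ is neighbor-communicable, Theorem~\ref{thm:kozen} gives hardness for both classes. Proposition~\ref{prop:upper} gives membership.
\end{proof}

\begin{theorem}\label{thm:np}
\bCov and \bReach are NP-complete, both on arbitrary topological graphs and on neighbor-communicable ones.
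\end{theorem}

\begin{proof}
Suppose that the automata accept finite languages. An accepting run of $A_1$ then repeats no state, so every common word is shorter than $|Q_1|$. Let $\ell=|V|^2+|Q_1|$, which can be written in unary in polynomial time. By Propositions~\ref{prop:sound} and~\ref{prop:complete}, each of the instances $(G,k,\ell)$ and $(G,g,\ell)$ is positive exactly when there is a common word. We conclude with Theorem~\ref{thm:finite} and Proposition~\ref{prop:upper}.
\end{proof}

\section{Related work}\label{sec:related}

Theorems~\ref{thm:pspace} and~\ref{thm:np} are due to Charrier, Schwarzentruber and Soulier \cite{CSS18}; our contribution is the proof of the lower bounds. From their tiling reduction we keep the idea of assigning a column to each UAV, with communication constraining neighboring columns and moves constraining successive steps. A set of tiles may contain tiles that no legal sequence of rows ever uses, so their graph cannot in general be covered without an additional mechanism. Complete automata whose states are all reachable have no such useless transitions, and the resets and the lane provide the way home.

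Tateo et al.\ \cite{TBR18} independently proved PSPACE-completeness of reachability between two given configurations, with undirected moves, using nondeterministic constraint logic. Charrier, Queffelec, Sankur and Schwarzentruber \cite{CQSS19} start from that theorem and obtain the hardness of \Cov through the gadgets of \cite{CSS18}. They also prove NP-hardness on narrower classes of graphs, from 3-SAT for \bReach and from Hamiltonian cycle for \bCov. The latter reduction is already very short. For the bounded problems, our gain is only that they need no construction of their own. The journal version \cite{CQSS20} also treats coverage with undirected moves. Our comparison of proofs refers to the texts of \cite{CSS18} and \cite{CQSS19}, as we did not have access to that of \cite{CQSS20}.

Two other ingredients have precedents. Fact~\ref{fact:row} says that the UAVs form a shortest path in a layered graph. Encoding words by such paths is a known technique in shortest path reconfiguration; see Wrochna \cite{Wro18}. Adding a reset letter and an end letter to an instance of the intersection problem, and arguing from the last reset, is a familiar device in automata theory; see for instance \cite{RW23}.

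\section{Conclusion}

One neighbor-communicable graph gives all the lower bounds of \cite{CSS18}. The proof of Proposition~\ref{prop:sound} uses neither the rule that UAVs occupy distinct nodes nor their final return to the base. The lower bounds therefore also hold when UAVs may share nodes, as in \cite{CQSS19}, and when they need not return, a variant stated without proof in \cite{CSS18}.

The reduction does rely on one-way moves and on nodes where UAVs cannot wait, both of which the model of \cite{CSS18} allows. It makes no claim about graphs whose move relation is required to be symmetric or reflexive. It would be interesting to find an equally short argument for coverage in those graphs.

\end{document}
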